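# A $(1+\varepsilon)$-Approximation for $p$-Wasserstein Distance in Quadratic Work and Polylogarithmic Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

In the $p$-Wasserstein problem, one distribution is moved onto another, and each unit of mass pays the $p$th power of the distance it travels. For $n$ points in any metric and constant $p$, Lahn et al. (2025) obtained an $O(\log n)$-approximation in $O(n^2\log U\log\Delta\log n)$ time, where $\log U$ is the bit length of the probabilities and $\Delta$ is the spread. Agarwal et al. (2026) lowered the ratio to $4+\varepsilon$ and the leading term to $O(n^2)$. Both algorithms are sequential, and general flow solvers with near-quadratic work have depth about $\sqrt n$. For every constant $p\ge1$, we compute a $(1+\varepsilon)$-approximate transport plan with $O(n^2/\varepsilon)+\tilde O(n^{3/2})$ work and $\tilde O(1)$ depth, where $\tilde O$ hides polynomials in $\log(nU\Delta)$ and $1/\varepsilon$. We measure errors in the marginals by a flow problem in which capacity can be exchanged for length. This exchange lets us solve the flow problem accurately from a crude dual oracle, and accurate solutions let us build the oracle for the next length scale with no loss in quality.

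## 1. Introduction

Consider a metric space $(X,\mathrm d)$ with $n$ points and diameter $1$, and distinct probability distributions $\mu$ and $\nu$ whose supports cover $X$. A *transport plan* from $\mu$ to $\nu$ is a nonnegative function $\sigma$ on $X\times X$ with these marginals. Its cost is

$$w_p(\sigma):=\Big(\sum_{x,x'}\sigma(x,x')\,\mathrm d(x,x')^p\Big)^{1/p},$$

and the least cost is the *$p$-Wasserstein distance* $W_p(\mu,\nu)$. We use the same terms for any two measures of equal mass. The input probabilities are multiples of $1/U$, the smallest nonzero distance is $1/\Delta$, and $N:=nU\Delta$. Thus $1/N\le W_p(\mu,\nu)\le1$.

The *work* of an algorithm is its total number of operations, which also bounds its sequential time. Its *depth* is the length of its longest chain of dependent operations.

**Exact Algorithms:** On polynomially bounded integer data, minimum-cost flow algorithms find an optimal plan in $n^2\,\mathrm{polylog}\,n$ time (van den Brand et al., 2021; Wice, 2026). With this much work, van den Brand et al. (2025) reach depth $\sqrt n\,\mathrm{polylog}\,n$.

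**Relative Approximations:** Lahn et al. (2025) combined $p$ random tree embeddings with the Hungarian algorithm to obtain the ratio $O(\log n)$. Agarwal et al. (2026) achieved $4+\varepsilon$ for all $p\in[1,\infty]$, in time $O(n^2+(n^{3/2}\varepsilon^{-1}\log n\log\Delta)^{1+o(1)}\log U)$. Subquadratic time is possible given fast nearest neighbor search (Andoni et al., 2026). In a general metric, any constant ratio requires $\Omega(n^2)$ distance queries (Bădoiu et al., 2005).

**Parallel Approximations:** For $p=1$ the problem is undirected transshipment, which has a $(1+\varepsilon)$-approximation in polylogarithmic depth (Li, 2020; Andoni et al., 2020; Rozhoň et al., 2022). For $p>1$, a point can relay only as much mass as it holds, so capacities matter as well as costs. Haeupler et al. (2025) approximate undirected $s$–$t$ flows with both, in $m^{1+o(1)}$ work and $m^{o(1)}$ depth on $m$ edges. Their guarantee concerns the flow value, whereas a plan must meet its marginals exactly. Additive methods have depth about $1/\delta^p$ for error $\delta$ (Jambulapati et al., 2019), and a relative guarantee may need an inverse-polynomial $\delta$. This leaves the following question.

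*For $p>1$ and an arbitrary metric, can a $(1+\varepsilon)$-approximate plan be found with quadratic work and polylogarithmic depth?*

### 1.1. Our Results

**Theorem 1.1.** *Fix $p\ge1$. Given $\mu,\nu$ on an $n$-point metric space and $\varepsilon\in(0,1/2]$, a randomized algorithm computes, with probability at least $1-1/n$, a transport plan $\sigma$ with $w_p(\sigma)\le(1+\varepsilon)W_p(\mu,\nu)$. It uses*

$$O(n^2/\varepsilon)+n^{3/2}(\varepsilon^{-1}\log N)^{O(1)}\ \text{ work}\qquad\text{and}\qquad(\varepsilon^{-1}\log N)^{O(1)}\ \text{ depth}.$$

*The hidden constants depend only on $p$.*

For fixed $\varepsilon$ and polylogarithmic $\log U$ and $\log\Delta$, the work is the optimal $O(n^2)$ and the depth is $\mathrm{polylog}\,n$. In this regime, the theorem improves both the ratio and the time in Theorem 1.1 of Lahn et al. (2025). It also improves the ratio of Agarwal et al. (2026) at the same work, and it has less work and exponentially smaller depth than the exact solver of van den Brand et al. (2025).

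The exponents are large, we have not implemented the algorithm, and $p=\infty$ is not covered. We count real arithmetic, elementary functions and sampling at unit cost.

**From flows to plans:** A hop in a transport plan can carry more mass if the mass travels faster, at a higher price. We encode this in a sparse graph with parallel edges of growing capacity and length (Section 2). In this graph, scaling down a dual solution makes its capacity prices vanish faster than its value. Consequently, the boosting method for transshipment (Sherman, 2017; Zuzic, 2023) extends to $p>1$. Reweighted sampling, following Clarkson (1995) and Assadi (2024), then limits us to $O(1/\varepsilon)$ scans of the distance matrix (Section 3).

**The dual oracle:** The main task is to find crude dual solutions in polylogarithmic depth (Section 4). We use a length-constrained expander hierarchy, a notion due to Haeupler et al. (2022; 2024). The parallel constructions of Haeupler et al. (2024; 2025) lose subpolynomial factors. In ours, the losses add up rather than multiply, and the oracles for smaller scales affect only the running time.

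**Notation:** $\tilde O$ hides polynomials in $\log N$, and in Section 3 also in $1/\varepsilon$. A procedure on a graph of size $m$ is *fast* if it has work $\tilde O(m)$ and depth $\tilde O(1)$. We assume that $n$ exceeds a large constant. Randomized subroutines succeed with probability $1-N^{-C}$ for any desired constant $C$, and we condition on their success. We write $\rho:=\mu+\nu$.

## 2. A Flow Based Distance

Section 2.1 covers the metric by two sparse families of sets. Section 2.2 defines our distance and relates it to $W_p$. Section 2.3 specifies a data structure for it.

### 2.1. Hubs and Clusters

A *hub* is a set $Y\subseteq X$ with a number $R_Y\in[1/\Delta,8]$ that is at least its diameter. The *size* of a family of hubs is $\sum|Y|$. The next lemma is the landmark construction of Thorup and Zwick (2005).

**Lemma 2.1.** *With $O(n^2)+\tilde O(n^{3/2})$ work and $\tilde O(1)$ depth, we can build a family $\mathcal H_0$ of size $\tilde O(n^{3/2})$ in which any distinct $x,x'$ share a hub with $R_Y\le8\,\mathrm d(x,x')$.*

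*Proof.* Sample $\lceil\sqrt n\rceil$ landmarks. For each landmark and each power of two $r\in[1/\Delta,4]$, take the ball of radius $r$, with $R_Y=2r$. Also take $Y=\{x,x'\}$, with $R_Y=\mathrm d(x,x')$, whenever $x'\ne x$ is closer to $x$ than every landmark. With high probability each $x$ has $O(\sqrt n\log N)$ such neighbors. For any other pair, both points lie within $2\,\mathrm d(x,x')$ of the landmark nearest to $x$. $\square$

We prove the following lemma in Appendix A.

**Lemma 2.2.** *There is $\kappa=\tilde O(1)$ with the following property. Given a connected graph with positive lengths and a radius $r$, a fast procedure computes a partition of unity: functions $\theta_S\ge0$ with supports $S$ and $\sum_S\theta_S=1$. Each support has diameter at most $r$, each vertex lies in at most $\kappa$ supports, and each $\theta_S$ is $(\kappa/r)$-Lipschitz. Supports may repeat.*

Join every $Y\in\mathcal H_0$ to its points by edges of length $R_Y/2$. On $X$, the resulting metric lies between $\mathrm d$ and $8\mathrm d$. Apply Lemma 2.2 for every power of two $r\in[1/\Delta,128\kappa^2]$. We call each nonempty restriction of a support to $X$ a *cluster* of radius $r$.

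Every hub $Y$, whether or not it belongs to $\mathcal H_0$, lies in a cluster $S_Y$ of radius at most $16\kappa^2R_Y$. Indeed, take $r\in(8\kappa^2R_Y,16\kappa^2R_Y]$. Some $\theta_S$ is at least $1/\kappa$ at a point of $Y$, and is therefore positive on all of $Y$.

### 2.2. Distance Function

The multigraph $G=(V,E)$ has the points and clusters as vertices. A cluster of radius $r$ is joined to each of its points $x$ by parallel *copies* $k=0,1,\dots$ with

$$\text{length }c_e=2^{kp}r^p,\qquad\text{capacity }u_e=2^k\rho(x).$$

We stop after the first copy of length at least $1$. The graph is connected, and the maximum degree $\Lambda$ of a point is $\tilde O(1)$.

A flow $f$ may use an edge in either direction. Its net outflow is $\partial f$, its cost is $c(f)=\sum c_e|f_e|$, and its congestion is $\max|f_e|/u_e$. Let the *scales* $h_0<h_1<\dots$ be the powers of two in $(\Delta^{-p}/4,1]$. For a scale $H$, a budget $B>0$ and $b\in\mathbb R^V$, define

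$$\|b\|_{H,B}:=\min_f\ \max\Big\{\mathrm{cong}(f),\ \frac{c(f)+H\|b-\partial f\|_1}{B}\Big\}.$$

We call $b-\partial f$ the *leak*. All lengths and scales are at least $N^{-O(1)}$, so

$$\|b\|_1\le N^{O(1)}B\,\|b\|_{H,B}.\tag{1}$$

The next lemma is a discrete analogue of the comparison between Wasserstein distances and negative Sobolev norms (Peyre, 2018).

**Lemma 2.3.** *Let $\mu',\nu'$ be measures of equal mass on $X$. If $\|\mu'-\nu'\|_{1,B}\le\delta$ and $\min(\mu',\nu')\ge\delta\Lambda\rho$, then $W_p(\mu',\nu')^p\le3^p\delta B$.*

*Proof.* Let $f$ attain the norm of $b=\mu'-\nu'$. Route the leak through an extra vertex, and decompose the result into paths from $b_+$ to $b_-$, discarding cycles. Paths through the extra vertex carry at most $\|b-\partial f\|_1$ mass. We move this mass directly, at cost at most $1$ per unit.

On every other path, let an edge $e$ with copy number $k_e$ take $2^{-k_e}$ units of time. Choose $t\in[0,1)$ uniformly and mark the times $t+\mathbb Z$. Cut the path at the endpoint in $X$ of each marked edge. Every piece joins two points of $X$ and takes time at most $3$. Its ends are at distance at most $\sum r_e$, where $r_e$ is the radius of the cluster of $e$. Hölder's inequality gives

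$$\Big(\sum r_e\Big)^p\le3^{p-1}\sum2^{-k_e}(2^{k_e}r_e)^p\le3^{p-1}\sum c_e.$$

The expected mass $s(x)$ cut at $x$ is at most $\sum_{e\ni x}2^{-k_e}|f_e|\le\delta\Lambda\rho(x)$. Move the mass of each piece directly between its ends, and average over $t$. Altogether we have moved $b_++s$ to $b_-+s$ within the claimed cost. The remaining mass $\min(\mu',\nu')-s$ stays in place. $\square$

For a potential $y\in\mathbb R^V$, let $\nabla_ey$ be its difference across $e$. Its *excess* is

$$\mathcal E(y):=\sum_eu_e(|\nabla_ey|-c_e)_+.$$

The copies make the excess shrink faster than linearly under scaling.

**Lemma 2.4.** *If $\|y\|_\infty\le1$ and $t\in(0,1]$, then $\mathcal E(ty)\le2t^{1+1/p}\mathcal E(y)$.*

*Proof.* The term of copy $k$ in $\mathcal E(2^{-p}y)$ is $2^{-p-1}$ times the term of copy $k+1$ in $\mathcal E(y)$. The term of a last copy is zero. Hence $\mathcal E(2^{-p}y)\le2^{-p-1}\mathcal E(y)$. With $j=\lfloor p^{-1}\log_2(1/t)\rfloor$, convexity gives $\mathcal E(ty)\le t2^{jp}\mathcal E(2^{-jp}y)\le t2^{-j}\mathcal E(y)$. $\square$

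### 2.3. Dual Oracle Data Structure

An *$H$-oracle of quality $\alpha\ge1$* is a fast deterministic procedure. Given any $b\in\mathbb R^V$, it returns a potential $y$ such that:

(O1) $\|y\|_\infty\le H$ and $\mathcal E(y)\le\langle b,y\rangle$.

(O2) Some flow $f$ has congestion at most $\alpha$ and satisfies $c(f)+H\|b-\partial f\|_1\le\alpha\langle b,y\rangle$.

The oracle need not find $f$. We prove the next lemma in Section 4.

**Lemma 2.5.** *A fast procedure builds, for every scale $H$, an $H$-oracle of quality $\tilde O(1)$.*

We access the oracles only through the following test.

**Lemma 2.6.** *For $\delta\le1\le K$, there is $\theta=(\delta/2\alpha K)^{O(1)}$ with the following property. For any $b$ and $B$, one call to an $H$-oracle of quality $\alpha$ either certifies $\|b\|_{H,B}\le\delta$, or yields $y$ with $\|y\|_\infty\le H$ and*

$$\langle b,y\rangle\ge\theta B+K\,\mathcal E(Ky).$$

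*Proof.* Let $y_0$ be the answer for $b'=\alpha b/\delta$. If $\langle b',y_0\rangle\le B$, then (O2) gives the certificate. Otherwise scale $y_0$ down until $\langle b',y_0\rangle=B$. By (O1) and convexity, $\mathcal E(y_0)\le B$. Put $t=(\delta/4\alpha K^3)^p$ and $y=ty_0$. Then $\langle b,y\rangle=t\delta B/\alpha$, while Lemma 2.4 gives $K\mathcal E(Ky)\le2K^3t^{1+1/p}B=t\delta B/2\alpha$. $\square$

## 3. A $(1+\varepsilon)$-Approximation Algorithm for the Optimal Transport

We first give a primal-dual procedure, which is also used in Section 4. We apply it to transport through a given family of hubs, and then show how to choose the hubs.

### 3.1. Primal-Dual Framework

A *network* has $m$ arcs $a$ of lengths $\ell_a>0$, partitioned into groups $\Gamma$ with capacities $\mathrm{cap}_\Gamma$. An arc may lack a head or a tail. Let $\nabla_ay$ be the potential of its tail minus that of its head, where a missing end counts as $0$.

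A flow $g\ge0$ is *admissible* for a budget $B$ if $\sum\ell_ag_a\le B$ and each group carries at most its capacity. Define

$$z_\Gamma(y):=\max_{a\in\Gamma}(|\nabla_ay|-\ell_a)_+,\qquad Z(y):=\sum_\Gamma\mathrm{cap}_\Gamma\,z_\Gamma(y).$$

A *$\theta$-separator* for a demand $b$ takes an admissible $g$. It either accepts $g$, or returns $y$ with $\langle b-\partial g,y\rangle\ge\theta B+2Z(y)$.

**Lemma 3.1.** *After $O(\theta^{-2}\log m)$ separator calls, each with fast overhead, we obtain an accepted flow or a certificate $(y,z)$ with*

$$z\ge0,\qquad\nabla_ay\le\ell_a+z_\Gamma\ \ (a\in\Gamma),\qquad\langle b,y\rangle-\langle\mathrm{cap},z\rangle>B.$$

*Proof.* Run multiplicative weights with one expert per arc and one expert whose gain is always zero. Given its distribution $q$, tentatively put $Bq_a/\ell_a$ on arc $a$. In an overloaded group, keep flow on the longest arcs until the capacity is reached, and let $\tau_\Gamma$ be the greatest length of an arc that loses flow. In other groups set $\tau_\Gamma=0$. Pass the kept flow $g$ to the separator.

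If it returns $y$, use the gains

$$s_a=\mathrm{clip}_{[-1,1]}(\nabla_ay/\ell_a)-2\min(1,\tau_\Gamma/\ell_a)\in[-3,1].$$

With $z'=z(y)+2\tau$, every arc satisfies $\nabla_ay\le\ell_as_a+z'_\Gamma$. An arc that loses flow has $s_a<0$. An arc that keeps flow has $\ell_as_a\le\nabla_ay+z_\Gamma(y)-2\tau_\Gamma$. Groups with $\tau_\Gamma>0$ are full, so

$$B\langle q,s\rangle\le\langle\partial g,y\rangle+Z(y)-2\langle\mathrm{cap},\tau\rangle\le\langle b,y\rangle-\langle\mathrm{cap},z'\rangle-\theta B.$$

After $O(\theta^{-2}\log m)$ rounds the average regret is at most $\theta/2$ (Arora et al., 2012). Write bars for averages over the rounds, and put $\lambda=\theta/4+\max(0,\max_a\bar s_a)$. Then $\nabla_a\bar y\le\lambda\ell_a+\bar z'_\Gamma$ and $\langle b,\bar y\rangle-\langle\mathrm{cap},\bar z'\rangle>\lambda B$. Divide by $\lambda$. $\square$

By weak duality, no certificate exists if some admissible flow routes $b$.

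### 3.2. Transport Through Hubs

To *pair* two lists of masses, lay out each list as consecutive intervals starting at $0$, and match the overlaps. This is fast, and every matched piece finishes at least one interval. Pairing at each intermediate point *glues* two consecutive plans into one. Support sizes at most add, and so do the costs $w_p$, by Minkowski's inequality.

Fix a family of hubs $\mathcal H\supseteq\mathcal H_0$. A *dual solution* is a pair of functions $\varphi\le\psi$ on $X$ with $\varphi(x)-\psi(x')\le R_Y^p$ whenever $x,x'\in Y\in\mathcal H$. By Lemma 2.1,

$$\varphi(x)-\psi(x')\le8^p\,\mathrm d(x,x')^p\quad\text{for all }x,x'.\tag{2}$$

Its *value* for $\mu',\nu'$ is $\langle\mu',\varphi\rangle-\langle\nu',\psi\rangle$, which is at most $8^pW_p(\mu',\nu')^p$.

**Lemma 3.2.** *Let $\mu',\nu'\le\tilde O(1)\rho$ have equal mass, let $B>0$, and let $1/\delta=\tilde O(1)$. A fast procedure returns one of the following:*

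- *a dual solution of value greater than $B$;*
- *a plan $\sigma$ from $\mu'$ to some $\mu''\le\mu'+\nu'$, with $w_p(\sigma)^p\le B$ and $\|\mu''-\nu'\|_{1,B}\le\delta$.*

*Proof.* For $x\in Y$, create arcs $x\to Y$ and $Y\to x$ of length $\ell_Y=R_Y^p/2$. The arcs leaving $x$ form a group of capacity $\mu'(x)$, and those entering $x$ form one of capacity $\nu'(x)$. The demand is $b=\mu'-\nu'$. Choose $K=\tilde O(1)$ with $K\ge2(16\kappa^2)^p$ and $\mu'+\nu'\le K\rho/3$, and take $\theta$ from Lemma 2.6. We describe a $\theta/2$-separator.

Given $g$, let $I=\sum_Y\ell_Y|\partial g(Y)|$. If $I\ge\theta B/2$, return the potential that equals $-\ell_Y\,\mathrm{sign}\,\partial g(Y)$ on hubs and $0$ on points. It has $Z=0$ and $\langle b-\partial g,y\rangle=I$.

Otherwise, balance each hub by scaling down its heavier side. This removes flow of cost $I$ and leaves a flow $g'$. Test $b-\partial g'$ by Lemma 2.6 with $H=1$, and accept if it is certified. If the test returns $y$, extend it by $y(Y)=y(S_Y)$. An arc between $x$ and $Y$ then has the same absolute potential difference as copy $0$ of $e=(x,S_Y)$, and its length is at least $c_e/K$. Hence $Z(y)\le\mathcal E(Ky)/3$, and

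$$\langle b-\partial g,y\rangle\ge\langle b-\partial g',y\rangle-I-Z(y)\ge\theta B/2+2Z(y).$$

Now apply Lemma 3.1. A certificate gives $\varphi=y-z_{\rm out}$ and $\psi=y+z_{\rm in}$. For an accepted flow, pair the inflow and outflow of $g'$ at each hub, and leave all other mass in place. $\square$

Lemma 2.3 needs a reserve of common mass. We show next that such a reserve can be removed afterwards. Put $\eta=(\varepsilon/3)^p$.

**Lemma 3.3.** *A fast procedure turns a plan $\sigma'$ from $\mu+\eta\rho$ to $\nu+\eta\rho$ into a plan from $\mu$ to $\nu$ of cost at most $(1+\varepsilon)w_p(\sigma')+\varepsilon W_p(\mu,\nu)$.*

*Proof.* Let $m_s=(1-s)\mu+s\nu$. If $\lambda\eta\le s$ and $\lambda(1+\eta)\le1-s$, then $\lambda\sigma'$ together with stationary mass moves $m_s$ to $m_{s+\lambda}$, at cost $\lambda^{1/p}w_p(\sigma')$.

Put $s_i=\frac\eta{1+2\eta}\big(\frac\eta{1+\eta}\big)^i$. Both conditions hold for every step of

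$$s_k,\ \dots,\ s_1,\ s_0,\ 1-s_0,\ 1-s_1,\ \dots,\ 1-s_k.$$

The middle step has $\lambda=1/(1+2\eta)$, and the $i$th step on either side has $\lambda=s_i/\eta\le\eta^i$. These steps cost at most $(1+\varepsilon)w_p(\sigma')$ in total. At each end, move the remaining mass, at most $s_k$, by arbitrary pairing. For $k=O(\log N)$ this adds at most $2(\varepsilon/3)^k\le\varepsilon/N$. Glue all the plans. $\square$

**Lemma 3.4.** *A fast procedure returns a plan $\sigma$ from $\mu$ to $\nu$ and a dual solution for $\mathcal H$, such that $w_p(\sigma)^p$ is at most $1+O(\varepsilon)$ times its value.*

*Proof.* Fix a budget $B$. Let $k=O(\log N)$ be large enough, and let $\delta=\eta/\max(24^p,k\Lambda)$. Starting from $\mu_0=\mu$, for $t=0,\dots,k$ apply Lemma 3.2 to

$$\mu_t,\qquad\nu_t=\nu+(t\eta/k)\rho,\qquad B_t=\eta^tB.$$

If it returns a plan ending at $\mu_t'$, set $\mu_{t+1}=\mu'_t+(\eta/k)\rho$. All these measures are $O(k)\rho$. Lemma 2.3 gives $W_p(\mu_{t+1},\nu_{t+1})^p\le3^p\delta B_t\le8^{-p}B_{t+1}$. So a dual solution can appear only at $t=0$, in which case we stop.

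Otherwise, (1) gives $\|\mu'_k-\nu_k\|_1\le\eta B$, and we move this difference arbitrarily. Add stationary mass $(1-t/k)\eta\rho$ to the plan of step $t$, and glue. This moves $\mu+\eta\rho$ to $\nu+\eta\rho$ at cost at most

$$\Big(\sum_{t\ge0}(\varepsilon/3)^t+\varepsilon/3\Big)B^{1/p}\le(1+\varepsilon)B^{1/p}.$$

Lemma 3.3 yields a plan $\sigma$ from $\mu$ to $\nu$. Since $W_p(\mu,\nu)\le w_p(\sigma)$, its cost is at most $(1+\varepsilon)^2B^{1/p}/(1-\varepsilon)$.

Try budgets growing by factors of $1+\varepsilon$, from $(10N)^{-p}$ to at least $8^p$. The first cannot yield a plan, and the last cannot yield a dual solution. So some budget yields a dual solution while the next yields a plan. Return these two. $\square$

### 3.3. Choosing the Hubs

Build $\mathcal H_0$, $G$ and the oracles. Give every ordered pair of distinct points weight $1$. Put $T=\lceil4\cdot8^p/\varepsilon\rceil$ and $s=7Tn^{3/2}\ln(nT)$, and repeat the following $T$ times.

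- Let $\Omega$ be the total weight. Sample each pair independently, with probability $\min(1,s\cdot\text{weight}/\Omega)$.
- Apply Lemma 3.4 to $\mathcal H_0$ together with the sampled pairs, taken as hubs with $R_Y=\mathrm d(x,x')$.
- Call a pair *violated* if $\varphi(x)-\psi(x')>\mathrm d(x,x')^p$. Multiply the weight of each violated pair by $\sqrt n$.

Return the cheapest plan found.

**Correctness:** Decreasing $\varphi$ slightly does not change the violated set. Each possible violated set therefore corresponds to an open cell in an arrangement of at most $n^2$ hyperplanes in $\mathbb R^{2n}$. There are at most $(n^2+1)^{2n}\le n^{6n}$ cells.

The sample misses a fixed set of weight above $\Omega/(T\sqrt n)$ with probability at most $(nT)^{-7n}$. No sampled pair is violated. So, with probability at least $1-n^{-n}$, every round multiplies $\Omega$ by at most $1+1/T$. The final total is at most $en^2<n^{5/2}$, so each pair is violated at most four times.

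By (2), the average of the $T$ dual solutions satisfies $\bar\varphi(x)-\bar\psi(x')\le(1+\varepsilon)\mathrm d(x,x')^p$ for all $x,x'$. Hence some round has value at most $(1+\varepsilon)W_p(\mu,\nu)^p$. Its plan is a $(1+O(\varepsilon))$-approximation.

**Efficiency:** Each round spends $O(n^2)$ work and $O(\log n)$ depth on sampling and reweighting. With high probability its hub family has size $\tilde O(n^{3/2})$. Rescaling $\varepsilon$ proves Theorem 1.1, subject to Lemma 2.5.

## 4. Constructing the Dual Oracles

Section 4.1 derives an oracle from a hierarchy of cuts. Sections 4.2–4.4 build that hierarchy using oracles for smaller scales. From Section 3 we use only Lemma 3.1 and pairing, neither of which depends on Lemma 2.5.

A *weight* is a nonnegative function $W$ on $V$, with total $|W|$. A *cut* is a nonnegative function $C$ on $E$, and its boundary is the weight $\deg_C(v)=\sum_{e\ni v}u_eC_e$. A *pair demand* $\pi\ge0$ on $V\times V$ *respects* $W$ if $\sum_w(\pi(v,w)+\pi(w,v))\le W(v)$ for all $v$.

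For edge lengths $\ell$, call $W$ *$(\ell,r,\beta)$-routable at scale $h$* if the following holds. Every pair demand that respects $W$, and uses only pairs at $\ell$-distance at most $r$, can be sent along walks of $c$-length at most $\beta h$ with congestion at most $\beta$.

### 4.1. From a Hierarchy to an Oracle

A *hierarchy of quality $\beta$* for $H=h_J$ consists of cuts $C_0\ge C_1\ge\dots\ge C_L=0$, with $C_0\ge2$ and $L=O(\log N)$. Write

$$\ell_{j,i}=c/h_j+C_i,\qquad W_i=\deg_{C_{i-1}}.$$

We require $W_i$ to be $(\ell_{j,i},1,\beta)$-routable at scale $h_j$, for all $1\le j\le J$ and $1\le i\le L$.

For given lengths, call $\psi$ a *test function* if it is $1$-Lipschitz and $|\psi|\le1$. Let $\|b\|_{\rm Lip}$ be the maximum of $\langle b,\psi\rangle$ over test functions. Appendix B proves the following lemma.

**Lemma 4.1.** *Fix lengths $\ell_{j,i}$ and a partition of unity of radius $1/8$. After fast preprocessing, a fast deterministic procedure takes any $b$ and finds, for every support $S$, a test function $\psi_S$ that vanishes outside $S$ and satisfies $\|\theta_Sb\|_{\rm Lip}\le\tilde O(1)\langle b,\psi_S\rangle$.*

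**Lemma 4.2.** *A hierarchy of quality $\beta$ yields an $H$-oracle of quality $\tilde O(\beta)$.*

*Proof.* Apply Lemma 4.1 for all $0\le j\le J$ and $0\le i\le L$. Call a support $S$ at $(j,i)$ *heavy* if $\langle b,\psi_S\rangle>W_{i+1}(S)$, and *light* otherwise. With $M=2\kappa(J+1)(L+1)$, return

$$y=\frac1M\sum_{j,i}\ \sum_{S\text{ heavy}}h_j\psi_S.$$

An edge touches at most $M$ supports, and $h_j|\nabla_e\psi_S|\le c_e+h_jC_i(e)$. Hence $M\mathcal E(y)\le\sum_{\rm heavy}h_jW_{i+1}(S)\le M\langle b,y\rangle$. Also $|y|\le H$, which proves (O1).

For (O2) we use common refinements of partitions, an idea from congestion approximators (Räcke et al., 2014; Li et al., 2025), here in two parameters at once. The rest of the proof is not executed by the algorithm.

*Partitions.* Each metric $\ell_{j,i}$ has a random partition into cells of diameter at most $1/8$, which separates two vertices with probability $O(\log|V|)$ times their distance (Fakcharoenphol et al., 2003). Let $P_{j,i}$ be the common refinement of these partitions over all $j'\ge j$ and $i'\ge i$. The lengths decrease in both indices, so $P_{j,i}$ separates two vertices with probability $\tilde O(1)$ times their $\ell_{j,i}$-distance. If $j=0$ or $i=0$, all cells and supports are singletons.

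By linear programming duality, $\|b'\|_{\rm Lip}$ is the least cost of writing $b'$ as an uncapacitated flow's net outflow plus a leak of unit price. Therefore

$$\mathbb E\sum_{Q\in P_{j,i}}|(\theta_Sb)(Q)|\le\tilde O(1)\langle b,\psi_S\rangle.\tag{3}$$

Let $k_{j,i}$ and $e_{j,i}$ be the sums of $\theta_Sb$ over the light and the heavy supports at $(j,i)$, so that $b=k_{j,i}+e_{j,i}$. Set $k_{-1,i}=0$. Since $W_{L+1}=0$, we have $k_{j,L}=0$. For $m_{j,i}=\sum_{Q\in P_{j,i}}|e_{j,i}(Q)|$, inequality (3) gives

$$\mathbb E\sum_{j,i}h_jm_{j,i}\le\tilde O(1)\langle b,y\rangle.\tag{4}$$

*Packets.* For each $Q\in P_{j,i}$, create a *packet* of signed mass $k_{j,i}(Q)-k_{j-1,i}(Q)$. Split it among the light supports $S$ at $(j,i)$ and $(j-1,i)$, in proportion to $|(\theta_Sb)(Q)|$. Within $S$, spread it in proportion to $W_{i+1}$.

The packet lies within $\ell_{j,i}$-distance $1/8$ of $Q$. By (3) and lightness, the expected absolute mass of all packets of level $i$ is pointwise at most $\tilde O(1)W_{i+1}$. For $j\ge1$, the mass of the packet also equals $e_{j-1,i}(Q)-e_{j,i}(Q)$. So the packets at $(j,i)$ have total absolute mass at most $m_{j-1,i}+m_{j,i}$.

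Let $a_i\in\mathbb R^V$ be the sum of the packets of level $i$. Then $a_L=0$ and $a_0=k_{J,0}$, so

$$b=e_{J,0}+\sum_{i=1}^L(a_{i-1}-a_i).$$

The first term has mass $m_{J,0}$ and becomes leak.

*Matching.* Fix $i\ge1$. Assign each packet of $a_{i-1}-a_i$ created at scale $j$ to the cell of $P_{j,i}$ containing its own cell. For $j=0,\dots,J$, match positive with negative mass in each cell, and pass the surplus to the enclosing cell of the next scale. By telescoping, the surplus at $Q\in P_{j,i}$ is

$$k_{j,i-1}(Q)-k_{j,i}(Q)=e_{j,i}(Q)-e_{j,i-1}(Q).$$

The total surplus at scale $j$ is thus at most $m_{j,i}+m_{j,i-1}$. At scale $J$ it becomes leak.

Mass matched at scale $0$ does not move. At a scale $j\ge1$, matched vertices are within $\ell_{j,i}$-distance $3/8$, and the matched mass is at most

$$2(m_{j,i}+m_{j-1,i}+m_{j,i-1}+m_{j-1,i-1}).$$

Now take expectations. The expected pair demand at $(j,i)$ respects $\tilde O(1)(W_i+W_{i+1})\le\tilde O(1)W_i$. So it can be routed with congestion $\tilde O(\beta)$ and length $\beta h_j$. Summing over $(j,i)$ and applying (4) proves (O2). $\square$

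### 4.2. Routing or Cutting

In the next lemma, the procedure outputs only the endpoints and the mass of each walk.

**Lemma 4.3.** *Suppose we have an $H$-oracle of quality $\tilde O(1)$. We are given $V'\subseteq V$, weights $D$ (sources) and $A$ (sinks) on $V'$, a number $M\ge|D|$, and $\gamma\le10^{-3}$ with $1/\gamma=\tilde O(1)$. We are also given lengths $\ell\ge\gamma c/H$ and a cut $\omega$ with $\langle u,\omega\rangle\le2M$. A fast procedure finds $y:V'\to[0,6]$, a cut $C'$, and weighted walks in $G$ such that:*

*(R1) $|\nabla_ey|\le\ell_e+C'_e$ on $G[V']$, $\ |\deg_{C'}|\le\gamma M$, and $A(\{y>0\})\le M/\gamma$.*

*(R2) The starts of the walks form a weight $D^\circ\le D$, their ends form a weight at most $A$, and $(D-D^\circ)(\{y<6\})\le\gamma M$.*

*(R3) Every step is either regular or a repair. The regular steps of a walk lie in $G[V']$ and have total $\ell$-length at most $240$. Its repairs have total $(c/H+\omega)$-length at most $\gamma$. The repairs have congestion at most $\gamma$, and all steps together have congestion at most $\gamma^{-3}$.*

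*Proof.* Rescale $c$ so that $H=1$. Put $K=16/\gamma$, $\delta=\gamma^3$ and $T=\lceil10\ln(1/\gamma)\rceil$, so that $8T\le1/\gamma$. Let $D'$ be the remaining sources, initially $D$. While $|D'|>\gamma M$, we remove at least a tenth of $D'$ as follows. There are at most $T$ iterations.

For each edge of $G[V']$, form a group of two opposite arcs, with length $\ell_e$ and capacity $Ku_e$. Give each vertex two arcs without heads: a sink arc of length $1$ and capacity $A(v)/T$, and an escape arc of length $16$ and capacity $D'(v)$. Apply Lemma 3.1 with demand $D'$ and budget $B=12|D'|$. Lemma 2.6 is a separator, since $Z(y)\le\mathcal E(Ky)$ whenever $|y|\le1$.

*Case 1: we get a certificate $(y',z)$.* It implies

$$\langle D',\min(y',16)\rangle-\tfrac1T\langle A,(y'-1)_+\rangle-K\sum_eu_ez_e>12|D'|.$$

Thus at least half of $D'$ lies in $\{y'\ge8\}$, and we remove that part. Also $A(\{y'>2\})/T+K\sum u_ez_e\le4|D'|$. Record the potential $\mathrm{clip}_{[0,6]}(y'-2)$ and the cut $(z_e)$.

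*Case 2: a flow $g$ is accepted.* Its residual $b=D'-\partial g$ has $\|b\|_{1,B}\le\delta$, and we route it explicitly. Apply Lemma 3.1 to $b/\delta$, with budget $B$, on all of $G$ with lengths $c$ and capacities $u$. Include uncapacitated leak arcs of length $1$ into and out of each vertex. Use Lemma 2.6 with parameters $1/2$ and $2$ as the separator. An admissible routing exists, so the call returns a flow that halves the bound on the residual.

Repeat this $O(\log N)$ times and apply (1) to what is left. We obtain a *repair flow* with congestion at most $2\delta$, cost at most $2\delta B$ and leak at most $3\delta B$.

The escape arcs carry at most $3|D'|/4$, so at least $|D'|/4$ leaves the sources in other ways. Decompose $g$ together with the repair flow by Lemma B.1. Steps from $g$ are the regular ones. Discard three parts, each of mass at most $|D'|/20$:

- mass that ends in the leak or is lost in the decomposition;
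- walks whose regular steps have length above $240$, since $g$ costs at most $12|D'|$;
- walks whose repairs have $(c+\omega)$-length above $\gamma$, since the repair flow has $(c+\omega)$-cost at most $28\delta M$.

At least $|D'|/10$ survives. Record these walks and subtract their starts from $D'$.

Finally, let $y$ be the maximum of zero and the recorded potentials, and let $C'$ be the sum of the recorded cuts. The values $|D'|$ in Case 1 sum to at most $2M$. Hence $|\deg_{C'}|\le16M/K$ and $A(\{y>0\})\le8TM$. The regular steps have congestion at most $KT$, and the repairs at most $2\delta T$. This proves (R1)–(R3). $\square$

**Remark:** The quality of the oracle affects the number of separator calls. It appears nowhere in (R1)–(R3).

### 4.3. Making a Weight Routable

The next procedure is a cut-matching game with an entropy potential (Khandekar et al., 2007). It compares distributions by Cauchy sketches (Indyk, 2006) and Fourier features (Rahimi and Recht, 2007).

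**Lemma 4.4.** *Suppose we have an $(h/2)$-oracle of quality $\tilde O(1)$. Let $W$ be a weight, and let $r$ and $1/\zeta$ lie between $1$ and $\tilde O(1)$. A fast procedure finds $W'\le W$ and a cut $C'$ with $|W-W'|\le\zeta|W|$ and $|\deg_{C'}|\le\zeta|W|$, such that $W'$ is $(c/h+C',r,\beta)$-routable at scale $h$. Here $\beta=(r\zeta^{-1}\log N)^{O(1)}$, regardless of the quality of the oracle.*

*Proof.* Every $v$ in the support of $W$ has a distribution $P_v$ on $V$, initially the point mass at $v$. We keep these implicitly, as the rows of a product of sparse stochastic matrices.

*Colorings.* In each round, draw $q=O(\log^5N)$ vectors $\xi$ with independent standard Cauchy entries. Compute all $\langle\xi,P_v\rangle$ by matrix-vector products. Let $\Phi_v$ be the unit vector listing their cosines and sines, divided by $\sqrt q$. The Cauchy characteristic function and Hoeffding's inequality give, for all pairs,

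$$\langle\Phi_v,\Phi_w\rangle=e^{-\|P_v-P_w\|_1}\pm\log^{-2}N.$$

Draw $k=O(\log N)$ standard Gaussian vectors. Each colors $v$ red if its inner product with $\Phi_v$ is at least $1$, and blue if it is at most $-1$. Two facts hold with high probability.

- A red-blue pair has $\|\Phi_v-\Phi_w\|^2=\Omega(1/\log N)$, and hence $\|P_v-P_w\|_1=\Omega(1/\log N)$.
- A pair with $\|P_v-P_w\|_1\ge1$ is red-blue in some coloring. Indeed, $\langle\Phi_v,\Phi_w\rangle\le1/2$, so each coloring succeeds with constant probability.

Put $\gamma=\zeta/(1000rk)$. For each coloring, apply Lemma 4.3 with $V'=V$, $M=|W|$, $\ell=c/(rh)$ and $\omega=0$. The sources are $W$ on red vertices, and the sinks are $W/\gamma^2$ on blue vertices.

*Mixing.* Suppose some call routes more than $\gamma|W|$. Scaling its walks by $\gamma^2$ gives a red-blue pair demand $\pi$ that respects $W$ and has mass at least $\gamma^3|W|$. Update all distributions simultaneously:

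$$P_v\leftarrow P_v+\sum_w\frac{\pi(v,w)+\pi(w,v)}{2W(v)}(P_w-P_v).$$

By concavity and Pinsker's inequality, the weighted entropy $\sum_vW(v)\,\mathrm{Ent}(P_v)$ rises by at least $\frac14\sum\pi(v,w)\|P_v-P_w\|_1^2$. It never exceeds $|W|\ln|V|$, so there are $O(\gamma^{-3}\log^3N)$ rounds.

*Stopping.* If no call routes that much, then in each call the red vertices with $y<6$ and the blue vertices with $y>0$ weigh at most $3\gamma|W|$. Remove them all to get $W'$, and let $C'$ be $r$ times the sum of the $k$ cuts.

Across a pair at $(c/h+C')$-distance at most $r$, each $y$ changes by at most $1$. If both vertices survive, the pair is never red-blue, so $\|P_v-P_w\|_1<1$. Hence some distribution is dominated by both $2P_v$ and $2P_w$. We route the pair from $v$ to this distribution, and from there to $w$.

Every update matrix has $W$ as a stationary measure. So sending $W(v)$ from each $v$ to $P_v$, by following the matrices, uses each matching $\pi$ once. A pair demand respecting $W'$ therefore uses each $\pi$ at most twice. Each $\pi$ is carried by walks of $c$-length at most $241rh$ with congestion at most $\gamma^{-3}$. Summing over the rounds bounds $\beta$. $\square$

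### 4.4. Building the Hierarchy

In a hierarchy, the boundary of each cut must itself be routable. This is the boundary-linkedness of Goranci et al. (2021). We obtain it by inserting new boundaries repeatedly, in the spirit of expander trimming (Saranurak and Wang, 2019).

**Lemma 4.5.** *Given oracles of quality $\tilde O(1)$ for $h_0,\dots,h_{J-1}$, a fast procedure builds a hierarchy for $h_J$. Its quality is bounded by a fixed polynomial in $\log N$, regardless of the quality of those oracles.*

*Proof.* For $J=0$, take $C_0=2$ and $C_1=0$. Otherwise, let $L=O(\log N)$ be large enough, and keep one *instance* for each $1\le j\le J$ and $1\le i\le L$. Each instance owns a cut, initially zero. Let $C_i$ be the sum of the cuts owned at levels $i$ and above, with an extra $2$ in $C_0$.

An instance with scale $h=h_j$ and cut $C$ uses the lengths $\ell=c/h+C$. It splits $W_i=A+D$ into *settled* and *pending* weight. Initially $A=0$, and every increase of $W_i$ is added to $D$. Note that $A+D\ge\deg_C$.

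The instance also keeps *charts*. A chart is a function $\phi\ge0$ on $V$ together with fixed lengths $\ell_\phi\le\ell$. After $t$ stages, we maintain:

(I1) Each chart is $1$-Lipschitz for $\ell$, and each vertex has $\phi\ge3-t/L$ in some chart.

(I2) For each chart, the restriction of $A$ to $\{\phi>0\}$ is $(\ell_\phi,500(L-t),\beta_t)$-routable at scale $h$.

We start with the single chart $\phi=3$, $\ell_\phi=c/h$, and run $L-1$ stages. Put $\gamma=1/(1000JL^2)$. In one stage, all instances with $D\neq0$ perform the following steps in parallel.

*Step 1: link to the old charts.* Let $\omega$ equal $C$ on edges that have an endpoint with $D>A$, and zero elsewhere. Then $\langle u,\omega\rangle\le2|D|$. For each chart, apply Lemma 4.3 with $H=h/2$, $M=|D|$ and $V'=\{\phi>1/L\}$. Use sources $D$ and sinks $A/(2L)$, both restricted to $V'$. The unrouted source weight in $\{y<6\}$ *fails*. Define, on $V'$,

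$$\phi'=\min(\phi-1/L,\ 6-y),\qquad\phi''=\min(\phi-1/L,\ y),$$

and let both vanish elsewhere. The function $\phi'$ will replace $\phi$.

*Step 2: create one chart.* Let $\phi_{\rm new}$ be the maximum of the functions $\phi''$. By (R1), the restriction of $A+D$ to its support has total at most $(1+2L^2/\gamma)|D|$. Apply Lemma 4.4 to this restriction, with $r=500L$ and $\zeta=\gamma/(1+2L^2/\gamma)$. The weight it removes also *fails*.

*Step 3: update.* Add all returned cuts to $C$, and attach the resulting lengths $\ell$ to the new chart. The new settled weight is the positive part of $A+D$ minus the sum of the failed weights. Everything else is pending.

*Proof of (I1).* On edges inside $V'$, both $\phi'$ and $\phi''$ are $1$-Lipschitz for the new lengths, by (R1). On an edge from $v\in V'$ to $w\notin V'$, they change by at most $\phi(v)-1/L\le\phi(v)-\phi(w)$. Moreover, $\max(\phi',\phi'')\ge\min(\phi-1/L,3)$ everywhere.

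*Proof of (I2).* For the new chart this is Lemma 4.4. Consider an old chart. Its repair steps may cross $C$, so we first shorten the walks. This happens only in the analysis.

Along a walk, accumulate $C_e-\omega_e$ over its repairs. If the total exceeds $1/(4L)$, choose a uniform threshold in $[0,1/(4L)]$, and stop just before the step that passes it. The retained repairs have $\ell$-length at most $\gamma+1/(4L)\le1/(2L)$. The start and all regular steps lie in $V'$, so the walk ends in $\{\phi>0\}$. Its $\ell$-length is at most $241$.

A walk can stop early only at a vertex $v$ with $A(v)\ge D(v)$. The repairs have congestion at most $\gamma$, so the expected mass stopping early there is at most

$$4L\gamma\deg_C(v)\le8L\gamma A(v)\le A(v)/(2L).$$

After averaging over thresholds, the ends of all walks therefore form a weight at most $A/L$.

On $\{\phi'>0\}$, the new settled weight is at most $A+D^\circ$. Take a pair demand that respects it. At each endpoint $v$, send the fraction $D^\circ(v)/(A(v)+D^\circ(v))$ along the shortened walks from $v$. The resulting pair demand respects $(1+1/L)A$ on $\{\phi>0\}$, and its $\ell_\phi$-distances have grown by at most $482$. The old invariant routes it. So we may take $\beta_{t+1}=(1+1/L)\beta_t+\tilde O(1)$, which stays $\tilde O(1)$ for $t<L$.

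*Termination.* An instance makes at most $L+1$ calls in a stage. Each call produces failed weight at most $\gamma|D|$, and a cut with boundary at most $\gamma|D|$. A new boundary is added to at most $JL$ instances. The total pending weight is therefore multiplied by at most $(L+1)(JL+1)\gamma\le1/2$ per stage. It starts at $N^{O(1)}$, so it ends below $\min_eu_e$. In stage $t$ only levels up to $t$ have pending weight, so $C_L=0$.

Finally, take a pair demand that respects $W_i$ and has $\ell_{j,i}$-distances at most $1$. Split each endpoint proportionally into its settled and pending parts. The pairs with a pending endpoint have total mass below $\min_eu_e$, and we route them on their shortest paths. Since $\ell\le\ell_{j,i}$, (I1) places every other pair within the support of one chart, where (I2) routes it. There are at most $L$ charts, which completes the proof. $\square$

**Proof of Lemma 2.5.** For $J=0,1,\dots$, apply Lemma 4.5 and then Lemma 4.2. The resulting quality is one fixed polynomial in $\log N$, the same for every $J$. Each oracle answers from its own stored functions and never calls an earlier oracle. Hence all $O(\log N)$ steps obey the same bounds of $\tilde O(n)$ work and $\tilde O(1)$ depth. This also completes the proof of Theorem 1.1. $\square$

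## A. Missing Proofs and Details of Section 2

We use the parallel Bourgain embedding of Andoni et al. (2020). For a connected graph with $m$ edges and polynomially bounded integer lengths, it computes an embedding of the shortest-path metric into $\ell_1$ with polylogarithmic dimension and distortion. It succeeds with at least constant probability, using polylogarithmic depth and $m\,\mathrm{polylog}\,m$ expected work.

**Proof of Lemma 2.2.** Let the graph have $n'$ vertices. Contract edges shorter than $r/(2n')$, cap the other lengths at $r$, and round them down to multiples of $r/(2n')$. Distances do not increase, and a new distance below $r/4$ implies an original distance at most $r$.

Embed this graph $O(\log N)$ times, abandoning runs that exceed a large constant times the expected work. Rescale each embedding so that its largest $\ell_\infty$ stretch on an edge is $1$, and concatenate them. With high probability this is a nonexpanding map into $\ell_\infty^k$ that shrinks distances by a factor of at most $\lambda$, where $k,\lambda=\tilde O(1)$.

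Take $O(\log N)$ randomly shifted grids of side $s=r/(8\lambda)$. To each cell associate the function giving the distance to its complement. This function is $1$-Lipschitz, and its support has diameter at most $r$ in the original graph. In one grid, a vertex receives value at least $s/(4k)$ with probability at least $1/2$. So with high probability the sum of all the functions is at least $s/(4k)$ at every vertex. Dividing by this sum gives the $\theta_S$. $\square$

## B. Missing Proofs and Details of Section 4

**Proof of Lemma 4.1.** We localize the transshipment approximator of Rozhoň et al. (2022). Take partitions of unity of radii $2^{-k}$ for $k=0,\dots,O(\log N)$, ending with singleton supports. Let $\mathcal F$ consist of the functions $\theta_T$ at radius $1$, and the products $2^{-k}\theta_T\theta_{T'}$ from consecutive radii $2^{-k}$ and $2^{-k-1}$. These functions are bounded by $1$ and are $\tilde O(1)$-Lipschitz. Only $\tilde O(1)$ of them are nonzero at any vertex.

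Choose $v_T\in T$ for each support. For a test function $\psi$, put $\psi_k=\sum_T\psi(v_T)\theta_T$, summed at radius $2^{-k}$. The last $\psi_k$ equals $\psi$, and

$$\psi_{k+1}-\psi_k=\sum_{T,T'}\big(\psi(v_{T'})-\psi(v_T)\big)\theta_T\theta_{T'}.$$

Only intersecting supports contribute, so $\psi$ is a combination of $\mathcal F$ with coefficients in $[-2,2]$. Hence $\|\theta_Sb\|_{\rm Lip}\le2\sum_{F\in\mathcal F}|\langle\theta_Sb,F\rangle|$. Take

$$\psi_S=\frac{\theta_S}{\lambda}\sum_{F\in\mathcal F}\mathrm{sign}\langle\theta_Sb,F\rangle\,F,$$

where $\lambda=\tilde O(1)$ is large enough to make it a test function. Computing it takes $\tilde O(|S|)$ work. $\square$

The last lemma is the shortcutting method of Agarwal et al. (2024). We include a proof because we also need the lengths of the walks.

**Lemma B.1.** *Consider a nonnegative flow on $m$ arcs, conserved except at terminals that have only outgoing or only incoming arcs. Each arc has two lengths. A fast procedure finds the endpoints, masses and both lengths of at most $m$ terminal-to-terminal walks that together fit within the flow. The terminal outflow they miss is at most $N^{-C}$ times the sum of the arc flows, for any desired constant $C$.*

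*Proof.* In each round, discard loops and let every arc choose one of its two ends at random. At each nonterminal, pair the incoming arcs that chose it with the outgoing arcs that chose it. Replace each matched piece by a single arc, adding the lengths. Each new arc finishes an old one, so the number of arcs does not grow.

By symmetry, the chosen inflow at a vertex is at least half of its throughput with probability at least $1/2$. The same holds independently for the outflow. So the total throughput of nonterminals shrinks by a factor of $7/8$ in expectation. After $O(\log N)$ rounds, Markov's inequality makes it small enough. Output the arcs that join two terminals. $\square$

In Lemma 4.3, we use separate terminals for the sources (net of escapes), the sinks and the leak. Every arc length there is at least $N^{-O(1)}$, so the arc flows sum to at most $N^{O(1)}|D'|$. The loss can therefore be made smaller than $|D'|/40$.
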